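\documentclass{article}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\def\pr{{\rm Pr}}

\title{A Short Proof for Diameter-Based Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tosh and Dasgupta showed that their active learning algorithm DBAL has label complexity governed by the \emph{splitting index}. We derive their theorem, for the same algorithm and with a better bound on the number of sampled hypotheses, from one elementary inequality about the order of two sums.
\end{abstract}

\section{Introduction}

An active learner sees unlabeled points cheaply and pays for each label it requests. When some hypothesis in the class is perfect, the number of labels needed is controlled by a geometric parameter, the splitting index of Dasgupta~\cite{D05}. Tosh and Dasgupta~\cite{TD17} made this bound algorithmic. Their method, DBAL, needs only samples from a prior restricted to the version space. Their main result \cite[Theorem~8]{TD17} bounds the labels, unlabeled points and sampled hypotheses that it uses to make the average diameter of the version space small.

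Most of the original proof is concerned with sampling error. It shows that an estimate of the average diameter is accurate, and then carries the error of that estimate through tail bounds for a second sample, whose size depends on the first. One of these bounds splits into two cases that require different concentration inequalities. The stopping rule has a lemma of its own.

We show that no estimate needs to be proved accurate, for two reasons.
\begin{itemize}
\item Every decision of DBAL, whether to stop or to accept a query point, is made by comparing two sums of i.i.d.\ terms.
\item A comparison between sums with nearly equal means is harmless whichever way it comes out.
\end{itemize}
It is therefore enough to bound the chance that two sums with well-separated means come out in the wrong order. This takes one application of Markov's inequality (Lemma~\ref{lem:order}), and the theorem follows directly (Theorem~\ref{thm:main}). The proof quotes no concentration inequality and no result of \cite{TD17}. It also lowers the number of hypotheses sampled per round from $\tilde O(1/(\epsilon\rho^2)+1/\epsilon^2)$ to $\tilde O(1/(\epsilon\rho^2))$, where $\epsilon$ is the target diameter and $\rho$ the splitting parameter.

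The theorem is stated in terms of an averaged splitting index. In Section~\ref{sec:proof} we also give a short proof of the lemma that relates this index to the original one.

\section{Related work}

Among active learners for general hypothesis classes, some query any point whose label is still in doubt~\cite{CAL94}, and others query where hypotheses drawn from a prior disagree~\cite{FSST97}. Dasgupta~\cite{D05} proposed instead to separate pairs of distant hypotheses, and DBAL~\cite{TD17} weights these pairs by a prior. The algorithm, the definitions of Section~\ref{sec:prelim}, the bound on the pool size and the potential argument that ends our proof all come from these last two papers.

The closest later work, and the simplest treatment we know of, is that of Tosh and Hsu~\cite{TH20}. They extend DBAL to general distances and noisy answers, and they replace its selection routine by one based on inverse sampling~\cite{H45}, which needs only $\tilde O(1/(\epsilon\rho))$ hypotheses. Their analysis shows that the times at which certain running sums reach a threshold are concentrated, and it keeps the stopping rule of \cite{TD17} as a separate ingredient. Our proof needs neither a new routine nor hitting times, and it handles selection and stopping together. It also gives their sampling bound after a one-line change (Remark~2). Tosh, Tec and Tansey~\cite{TTT22} carry the method over to probabilistic models; their upper bound assumes that a good query is made in each round.

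Lemma~\ref{lem:order} is an instance of the exponential moment method of Bernstein and Chernoff~\cite{C52}, with the convexity step of Hoeffding~\cite{H63}. Applying this method to a difference of two sums is standard in the analysis of empirical risk minimization~\cite{BBL05}. We claim no novelty for the inequality. Our contribution is the reduction of the analysis of DBAL to it.

\section{Preliminaries}
\label{sec:prelim}

The setting is that of \cite{TD17}. Let $\HH$ be a finite class of binary classifiers on $\X$, let $\D$ be a distribution on $\X$, and let $\pi$ be a prior on $\HH$. Labels come from a fixed target $h^*\in\HH$ with $\pi(h^*)>0$. The learner can evaluate the distance
\[ d(h,h') \ = \ \pr_{x\sim\D}(h(x)\neq h'(x)), \]
and can sample from $\pi|_V$, the prior conditioned on the current \emph{version space} $V$ of hypotheses that agree with all labels seen so far. For a point $x$ and a label $y$, write $V_x^y=\{h\in V: h(x)=y\}$.

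\subsection{The Splitting Index}

An \emph{edge} is a pair of hypotheses, and its length is the distance between them. For a finite list $E$ of edges, $\psi(E)$ denotes their total length, and $E_x^y$ denotes the sublist of edges whose two ends both give $x$ the label $y$. A point $x$ \emph{$\rho$-splits} $E$ if $|E_x^y|\le(1-\rho)|E|$ for both $y$. The class $\HH$ has \emph{splitting index} $(\rho,\epsilon,\tau)$ if every finite list of edges longer than $\epsilon$ is $\rho$-split by $x\sim\D$ with probability at least $\tau$.

Lists may contain repeats. The definition in \cite{TD17} is worded for sets, but it is applied there to i.i.d.\ sequences of edges, and we follow that usage. This convention plays no part in Theorem~\ref{thm:main}.

\subsection{Average Diameter and Average Splitting}

The \emph{average diameter} and the \emph{potential} of $V\subset\HH$ are
\[ \Phi(V) \ = \ \E_{h,h'\sim\pi|_V}[d(h,h')], \qquad F(V) \ = \ \sum_{h,h'\in V}\pi(h)\pi(h')\,d(h,h') \ = \ \pi(V)^2\,\Phi(V). \]
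When $\Phi(V)>0$, let $s(x,y)=1-F(V_x^y)/F(V)$ be the fraction of the potential that is removed if $x$ receives the label $y$. By definition,
\begin{equation}
\label{eq:mean}
\E_{h,h'\sim\pi|_V}\big[d(h,h')\,\ind(h(x)=h'(x)=y)\big] \ = \ \frac{F(V_x^y)}{\pi(V)^2} \ = \ (1-s(x,y))\,\Phi(V).
\end{equation}
A point $x$ \emph{$\rho$-average splits} $V$ if $s(x,y)\ge\rho$ for both $y$. The class $\HH$ has \emph{average splitting index} $(\rho,\epsilon,\tau)$ if every $V\subset\HH$ with $\Phi(V)>\epsilon$ is $\rho$-average split by $x\sim\D$ with probability at least $\tau$.

The next lemma converts bounds in terms of this index into bounds in terms of the original one. It is \cite[Lemma~3]{TD17} with $2\ln(1/\epsilon)$ in place of $4\lceil\log(1/\epsilon)\rceil$, and we prove it in Section~\ref{sec:proof}. (For $\epsilon\ge1/2$ there is nothing to prove, since $\Phi\le1$.)

\begin{lemma}
\label{lem:index}
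Let $0<\epsilon<1/2$. A class with splitting index $(\rho,\epsilon,\tau)$ has average splitting index $\big(\frac{\rho}{2\ln(1/\epsilon)},2\epsilon,\tau\big)$ under every prior.
\end{lemma}

\section{Analysis of the Average Splitting Index Algorithm}

We first recall DBAL \cite[Algorithms~1 and~2]{TD17}. A \emph{random edge} consists of two independent draws from $\pi|_V$, and all samples are fresh. Starting from $V=\HH$, the algorithm repeats the following round.
\begin{enumerate}
\item (Stopping test.) Draw a list $E$ of $n$ random edges. If $\psi(E)<3\epsilon n/4$, stop and return $V$.
\item Draw a pool $x_1,\ldots,x_m$ from $\D$.
\item ({\sc select}.) In stage $t=1,2,\ldots$, draw lists $E'$ and $E$ of $m_t$ and $n_t$ random edges. Say that $(x_i,y)$ \emph{passes} if
\begin{equation}
\label{eq:test}
\frac{1}{n_t}\,\psi(E_{x_i}^y) \ \le \ (1-2^{-t})\,\frac{1}{m_t}\,\psi(E').
\end{equation}
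As soon as some $x_i$ passes with both labels, select such a point $x$.
\item Query $x$ and replace $V$ by $V_x^{h^*(x)}$.
\end{enumerate}
The sample sizes $n$, $m$, $m_t$, $n_t$ are parameters, to be fixed by the analysis. In \cite{TD17}, $n_t$ is computed from $\psi(E')$. We take $m_t$ and $n_t$ to be equal and deterministic.

\subsection{Comparing Two Sums}

Steps 1 and 3 are both covered by the following lemma.

\begin{lemma}
\label{lem:order}
Let $(A_1,B_1),\ldots,(A_N,B_N)$ be i.i.d.\ pairs in $[0,1]^2$ with $\E[A_j]=a$ and $\E[B_j]=b$. Suppose $b\le M$ and $b-a\ge\gamma M$, where $M>0$ and $0<\gamma\le1$. Then
\[ \pr\Big(\sum_j A_j\ge\sum_j B_j\Big) \ \le \ \exp(-N\gamma^2M/4). \]
\end{lemma}

\begin{proof}
Let $\lambda=\gamma/2$. By convexity, $c^u\le1+(c-1)u$ for $c>0$ and $u\in[0,1]$. Since $1/(1+\lambda)\le1-\lambda+\lambda^2$,
\[ (1+\lambda)^{A_j-B_j} \ \le \ (1+\lambda A_j)\big(1-(\lambda-\lambda^2)B_j\big) \ \le \ 1-\lambda(B_j-A_j)+\lambda^2B_j. \]
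The right side has mean at most $1-\lambda\gamma M+\lambda^2M=1-\gamma^2M/4$. Hence $(1+\lambda)^{\sum_j(A_j-B_j)}$ has mean at most $\exp(-N\gamma^2M/4)$. It is at least $1$ on the event in question, so Markov's inequality applies.
\end{proof}

\subsection{Active Learning Guarantee}

Given $\epsilon,\delta\in(0,1)$ and $\rho,\tau\in(0,1]$, set
\begin{equation}
\label{eq:sizes}
K=\Big\lceil\frac6\rho\ln\frac{2}{\epsilon\,\pi(h^*)^2}\Big\rceil,\qquad
m=\Big\lceil\frac1\tau\ln\frac{2K}{\delta}\Big\rceil,\qquad
n=\Big\lceil\frac{64}{\epsilon}\ln\frac{6mK^2}{\delta}\Big\rceil,\qquad
m_t=n_t=4^tn.
\end{equation}

\begin{theorem}
\label{thm:main}
Let $\HH$ have average splitting index $(\rho,\epsilon/2,\tau)$, and run DBAL with the sample sizes \eqref{eq:sizes}. With probability at least $1-\delta$, it returns a version space $V$ with $\Phi(V)\le\epsilon$, and
\begin{itemize}
\item[(a)] it takes at most $K\le\frac8\rho\big(\ln\frac2\epsilon+2\ln\frac1{\pi(h^*)}\big)$ rounds, each of which requests one label;
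\item[(b)] each round draws $m=\lceil\frac1\tau\ln\frac{2K}\delta\rceil$ unlabeled points;
\item[(c)] each round samples at most $48n/\rho^2=O\big(\frac{1}{\epsilon\rho^2}\log\frac{mK}{\delta}\big)$ hypotheses.
\end{itemize}
\end{theorem}

Parts (a) and (b) are as in \cite[Theorem~8]{TD17}, where the rounding of $m$ is left implicit. Part (c) improves on the bound $O\big(\big(\frac1{\epsilon\rho^2}+\frac{\log(1/\rho)}{\epsilon^2}\big)\big(\log\frac{mK}\delta+\log\log\frac1\epsilon\big)\big)$ given there.

\begin{proof}
Write $\Phi$ for the average diameter of the current version space. We define three kinds of failure, and bound the probability of each given everything that precedes the fresh sample involved.
\begin{itemize}
\item[(i)] \emph{The stopping test stops although $\Phi>\epsilon$, or continues although $\Phi\le\epsilon/2$.} The test compares two sums of $n$ terms, whose terms have means $\Phi$ and $3\epsilon/4$. By Lemma~\ref{lem:order} with $M=\max\{\Phi,\epsilon\}$ and $\gamma=1/4$, this failure has probability at most $e^{-n\epsilon/64}$.

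\item[(ii)] \emph{$\Phi>\epsilon/2$, and in a given stage $t$, with $r=2^{-t}$, a given pair $(x_i,y)$ passes although $s(x_i,y)\le r/2$, or does not pass although $s(x_i,y)\ge3r/2$.} Test \eqref{eq:test} compares two sums of $n/r^2$ terms. By \eqref{eq:mean}, their terms have means $(1-s(x_i,y))\Phi$ and $(1-r)\Phi$. By Lemma~\ref{lem:order} with $M=\Phi$ and $\gamma=r/2$, this failure has probability at most $e^{-n\Phi/16}\le e^{-n\epsilon/64}$.

\item[(iii)] \emph{$\Phi>\epsilon/2$, and no point of the pool $\rho$-average splits $V$.} This has probability at most $(1-\tau)^m\le\delta/(2K)$.
\end{itemize}
Let $T\ge1$ be the integer with $\rho/3<2^{-T}\le2\rho/3$, and note that $T<3/\rho<K$. Consider the first $K+1$ stopping tests, the first $K$ pools, and stages $t\le T$ of the first $K$ rounds. These involve at most $K+1+2mTK\le3mK^2$ comparisons, so they contain a failure with probability at most $3mK^2e^{-n\epsilon/64}+\delta/2\le\delta$. Assume that they contain none.

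Take any of the first $K$ rounds in which the algorithm does not stop. Then $\Phi>\epsilon/2$ by (i), so by (iii) some pool point has $s(x_i,y)\ge\rho\ge\frac32\cdot2^{-T}$ for both $y$. By (ii), this point passes with both labels if stage $T$ is reached. So a point $x$ is selected in some stage $t\le T$, and by (ii) again it has $s(x,y)>2^{-t}/2>\rho/6$ for both $y$. Each query therefore multiplies the potential by at most $e^{-\rho/6}$. Since $F(\HH)\le1$ and $h^*$ stays in $V$, if $K$ queries are made then
\[ \pi(h^*)^2\,\Phi(V) \ \le \ F(V) \ \le \ e^{-\rho K/6} \ \le \ \pi(h^*)^2\,\epsilon/2, \]
and the next test stops by (i). Thus the algorithm stops after at most $K$ queries, and by (i) it stops with $\Phi(V)\le\epsilon$.

The bound on $K$ in (a) holds because $\frac2\rho\ln\frac2\epsilon>1$ absorbs the ceiling, and (b) is the definition of $m$. For (c), a round samples at most $4n\sum_{t=0}^T4^t<\frac{16}{3}4^Tn<48n/\rho^2$ hypotheses, even if the final stopping test is charged to it.
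\end{proof}

\paragraph{Remark 1:} As in \cite{TD17}, the algorithm depends on $\rho$ and $\pi(h^*)$ only through logarithms in its sample sizes. Any upper bound on $K$ may be used in defining $m$ and $n$. The proof and the label bound (a) are unchanged.

\paragraph{Remark 2:} The sampling bound of Tosh and Hsu~\cite{TH20} follows from the same proof if {\sc select} uses a single list $E'=E$ of $2^{t+1}n$ edges in stage $t$. With $r=2^{-t}$ and $s=s(x_i,y)$, test \eqref{eq:test} then reads $\psi(E)-\psi(E_{x_i}^y)\ge r\,\psi(E)$, and the terms of these two sums have means $s\Phi$ and $r\Phi$. Lemma~\ref{lem:order} allows $A_j$ and $B_j$ to be dependent. With $M=\max\{s,r\}\Phi$ and $\gamma=1/3$, it bounds the probability of (ii) by $e^{-n\epsilon/36}$. The rest of the proof is the same, and (c) becomes $24n/\rho=O\big(\frac1{\epsilon\rho}\log\frac{mK}\delta\big)$.

\section{Proof of Lemma~\ref{lem:index}}
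\label{sec:proof}

The proof in \cite{TD17} sorts a random sample of edges into dyadic length classes, picks a heavy class, and returns to the prior by concentration. We keep the idea of picking one length scale, but apply it to the prior directly.

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Fix $V$, draw $h,h'\sim\pi|_V$, and let $G(u)=\pr(d(h,h')>u)$. We first claim that for each $u\ge\epsilon$ with $G(u)>0$, a point $x\sim\D$ satisfies
\begin{equation}
\label{eq:weighted}
\pr_{h,h'}\big(d(h,h')>u \ \text{ and } \ \{h,h'\}\not\subset V_x^y\big) \ \ge \ \rho\,G(u) \quad\text{for both } y
\end{equation}
with probability at least $\tau$. To see this, take lists of edges longer than $u$ whose empirical distributions converge to the law of $(h,h')$ given $d(h,h')>u$. Each list is $\rho$-split with probability at least $\tau$. By the reverse Fatou lemma, with probability at least $\tau$ the point $x$ $\rho$-splits infinitely many of them. Taking the limit along these lists gives \eqref{eq:weighted}.

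Now suppose $\Phi(V)>2\epsilon$. Since $\Phi(V)=\int_0^1G(u)\,du$, we have
\[ \int_\epsilon^1 u\,G(u)\,\frac{du}{u} \ \ge \ \Phi(V)-\epsilon \ > \ \frac{\Phi(V)}2, \]
so some $u\in[\epsilon,1]$ has $u\,G(u)\ge\Phi(V)/(2\ln(1/\epsilon))$. If $x$ satisfies \eqref{eq:weighted} for this $u$, then by \eqref{eq:mean}, for both $y$,
\[ s(x,y)\,\Phi(V) \ = \ \E\big[d(h,h')\,\ind(\{h,h'\}\not\subset V_x^y)\big] \ \ge \ u\,\rho\,G(u) \ \ge \ \frac{\rho}{2\ln(1/\epsilon)}\,\Phi(V). \qedhere \]
\end{proof}

\paragraph{Remark 3:} The logarithmic loss in Lemma~\ref{lem:index} can be avoided by counting long edges, as in \cite{D05}, and allowing a general distance, as in \cite{TH20}. The proof of Theorem~\ref{thm:main} uses only that $d$ takes values in $[0,1]$, so it applies to $d'=\ind(d>\epsilon/2)$. If $\HH$ has splitting index $(\rho,\epsilon/2,\tau)$, then \eqref{eq:weighted} holds with $u=\epsilon/2$, so $\HH$ has average splitting index $(\rho,\epsilon/4,\tau)$ with respect to $d'$. Run DBAL with distance $d'$ and accuracy $\epsilon/2$. Because $d\le\epsilon/2+d'$, with probability at least $1-\delta$ it returns $V$ with $\Phi(V)\le\epsilon$ after at most $\frac8\rho\big(\ln\frac4\epsilon+2\ln\frac1{\pi(h^*)}\big)$ labels.

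\end{document}
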